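# A short proof of selection consistency for graph-constrained instrumental variable regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao, Liu, Li and Cui (2019) studied a two-step method for gene selection in which genetic variants serve as instruments and a gene network enters through a quadratic penalty. Their main theorem gives sign recovery and an $L_\infty$ error bound. We give a short, self-contained proof of that theorem, with all of its stated constants. The setting is that of Gaussian errors, normalized instruments and bounded $L_1$ norms of the coefficients, with a graphical irrepresentable condition, a minimum signal condition and a sufficiently large tuning constant. The proof uses one union bound, a one-line lemma applied at both steps, and one test vector. It needs no convergence rate for the first-step estimator and no irrepresentable condition for the fitted design. It also shows that the restricted eigenvalue and sample size conditions of the theorem can be deleted.

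**Keywords:** graph-constrained penalization; instrumental variable regression; irrepresentable condition; LASSO; sign consistency

## 1 | INTRODUCTION

Genetical genomics studies record genotypes, gene expressions and a phenotype on the same subjects. Unobserved factors may act on both the expressions and the phenotype, so a direct regression can select the wrong genes. Lin et al. (2015) addressed this with a high-dimensional instrumental variable (IV) method. Each expression is regressed on the genotypes by the LASSO, and the fitted values enter a second penalized regression. Gao et al. (2019) added the network penalty of Li and Li (2008) to the second step. Their Theorem 1 states that the resulting estimator recovers the signs of the true coefficients and satisfies an $L_\infty$ bound.

The difficulty is that the second-step design is estimated and is correlated with the errors. Lin et al. (2015) first obtained estimation and prediction rates for the first step under a restricted eigenvalue condition (their Theorem 1). They then controlled the second-step noise (Lemma A.2), transferred the irrepresentable condition of Zhao and Yu (2006) to the fitted design (Lemma A.3), and analyzed the LASSO on that design. Zhu (2013) likewise verified an incoherence condition for the fitted design, building on Wainwright (2009). Gao et al. (2019) follow the route of Lin et al.: they import the first-step rates and prove a transfer lemma for the graphical irrepresentable condition. Our account of their proof rests on their Remarks 1 and 2, as we have not consulted their Supporting Information.

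In this paper we show that both the rates and the transfer can be omitted. At each step, the $L_1$ norm of the estimate is at most a constant times that of its target. Combined with the first-step optimality equations, this makes the entire effect of estimating the design a small additive error in the second-step optimality equations. The irrepresentable condition can then be applied to the matrix on which it was assumed. No random matrix is inverted, no candidate solution is constructed, and no uniqueness argument is needed.

The individual tools are known. The $L_1$ bound is a standard consequence of the basic inequality for the LASSO (Bühlmann and van de Geer, 2011, Chapter 6). Rosenbaum and Tsybakov (2010) controlled errors in a design matrix through the $L_1$ norm of the coefficients. Our test vector is a compact form of the Schur complement argument of van de Geer and Bühlmann (2009, Lemma 6.2), which Sørensen et al. (2015) adapted to measurement error. Our contribution is the reduction that lets these tools replace the earlier two-step analysis.

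Section 2 gives the model and the theorems. Section 3 explains through two examples how the statement must be read, and Section 4 is a discussion. The complete proofs of the theorems are in the Appendix.

## 2 | STATISTICAL METHODS AND ESTIMATION

### 2.1 | Motivation and the model

Let $Y\in\mathbb R^n$, $X\in\mathbb R^{n\times p}$ and $G\in\mathbb R^{n\times q}$ hold the phenotypes, expressions and genotypes. The model is
$$
Y=X\beta+\eta,\qquad X=G\Gamma+\epsilon. \tag{1}
$$
We condition on $G$ throughout. The rows of $(\epsilon,\eta)$ are independent $N(0,\Sigma)$ vectors, where $\Sigma\ne0$ has diagonal entries $\sigma_1^2,\dots,\sigma_{p+1}^2$. Its off-diagonal entries are unrestricted, which allows for confounding.

Write $X^j$, $\epsilon^j$ and $\Gamma_j$ for the $j$th columns of $X$, $\epsilon$ and $\Gamma$. We assume that every column of $G$ has Euclidean norm at most $\sqrt n$. Remark 4 in the Appendix covers unstandardized genotypes coded $0,1,2$.

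### 2.2 | Estimation of genetic effects

Fix a constant $C>2\sqrt2$ and put
$$
\lambda_j=C\sigma_j\sqrt{\frac{\log p+\log q}{n}},\qquad j=1,\dots,p+1. \tag{2}
$$
For $j\le p$, let $\hat\Gamma_j$ be any minimizer of
$$
\frac1{2n}\|X^j-G\gamma\|_2^2+\lambda_j\|\gamma\|_1 ,\qquad \gamma\in\mathbb R^q. \tag{3}
$$
The fitted expressions are $\hat X=G\hat\Gamma$. The number $\lambda_{p+1}$ is used only in the analysis.

### 2.3 | Network-constrained regularization

The network is encoded by a symmetric nonnegative definite matrix $L$. Given $\mu_1>0$ and $\mu_2\ge0$, let $\hat\beta$ be any minimizer of
$$
\frac1{2n}\|Y-\hat Xb\|_2^2+\mu_1\|b\|_1+\mu_2\,b^TLb,\qquad b\in\mathbb R^p. \tag{4}
$$
This is the criterion that Gao et al. (2019) minimize by coordinate descent.

### 2.4 | Theoretical results

For a matrix $A$, let $\|A\|_1$, $\|A\|_\infty$ and $|A|_{\max}$ be its largest absolute column sum, absolute row sum and absolute entry. Let $S$ be the support of $\beta$, and put
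$$
s=|S|,\qquad r=\max_j|\operatorname{supp}(\Gamma_j)|,\qquad b_0=\min_{j\in S}|\beta_j| .
$$
We take $r,s\ge1$, so that all quantities in the theorem are defined. Set $\sigma_{\max}=\max_{j\le p}\sigma_j$ and $\lambda_{\max}=\max_{j\le p}\lambda_j$. Assume throughout that
$$
\|\Gamma\|_1\le M_1,\qquad \|\beta\|_1\le M_2,\qquad \|L\beta\|_\infty\le C_L .
$$
Define
$$
W=G^TG/n,\qquad H=\Gamma^TW\Gamma+2\mu_2L,\qquad \phi=\|H_{SS}^{-1}\|_\infty .
$$
The conditions of Gao et al. (2019) are as follows.

**(C1)** There is $\kappa>0$ such that $\|G\delta\|_2\ge\kappa\sqrt n\,\|\delta_J\|_2$ whenever $|J|\le r$ and $\|\delta_{J^c}\|_1\le3\|\delta_J\|_1$.

**(C2)** The matrix $H_{SS}$ is invertible, and $\|H_{S^cS}H_{SS}^{-1}\|_\infty<1-\alpha$ for a constant $0<\alpha<1$.

**Remark 1.** Taking $\delta$ to be a coordinate vector in (C1) gives $\kappa\le1$. This is the only consequence of (C1) that we use.

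**Remark 2.** Gao et al. (2019) leave the scale of $G$ and the values of $c_0,c_1,c_2$ unspecified. We read their theorem with the conventions of Lin et al. (2015), on which it is built: the instruments are normalized, and suitable constants are asserted to exist. Section 3 shows that the statement is false for arbitrary $c_0$, and also for arbitrary scale. We give the constants explicitly.

**Theorem 1** (Gao et al., 2019). *In the setting above, assume (C1) and (C2), and suppose that the parameters (2) satisfy*
$$
\frac{16\phi rs\lambda_{\max}(2M_1+\lambda_{\max})}{\kappa^2}\le\frac{\alpha}{2(4-\alpha)}. \tag{5}
$$
*Let $C_0=c_0M_1\max(\sigma_{p+1},M_2\sigma_{\max})$ with $c_0\ge280C/\alpha$, and choose*
$$
\mu_1=\frac{C_0}{\kappa}\sqrt{\frac{r(\log p+\log q)}{n}},\qquad
\mu_2C_L\le\frac{\alpha(16-3\alpha)}{4(4-\alpha)(8-3\alpha)}\,\mu_1. \tag{6}
$$
*Suppose that*
$$
b_0>\frac{2(4-\alpha)}{8-3\alpha}\,\phi\left[\frac{8-\alpha}{2(4-\alpha)}\mu_1+2\mu_2C_L\right]. \tag{7}
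$$
*Then, with probability at least $1-c_1(pq)^{-c_2}$, where $c_1=4$ and $c_2=C^2/8-1>0$, every minimizer of (4) satisfies*
$$
\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta),\qquad
\|\hat\beta_S-\beta_S\|_\infty\le\frac{16(4-\alpha)\phi C_0}{(8-3\alpha)^2\kappa}\sqrt{\frac{r(\log p+\log q)}{n}}. \tag{8}
$$

Theorem 1 follows by arithmetic from the next statement, which assumes neither (C1) nor (5).

**Theorem 2.** *In the setting above, assume (C2), and put*
$$
m=M_1\max(\lambda_{p+1},M_2\lambda_{\max}),\qquad \nu=35m+2\mu_2C_L .
$$
*Suppose that*
$$
\nu\le\frac{3\alpha}{8-3\alpha}\,\mu_1. \tag{9}
$$
*Then, with probability at least $1-4(pq)^{1-C^2/8}$, every minimizer of (4) satisfies*
$$
\hat\beta_{S^c}=0,\qquad \|\hat\beta_S-\beta_S\|_\infty\le\phi(\mu_1+\nu).
$$

**Remark 3.** The calculation in Appendix A.3 shows that (9) also holds for $\mu_1=280m/\alpha$ and any $\mu_2$ obeying the inequality in (6). With this choice the error is at most $448\phi m/\alpha$, so the factor $\sqrt r/\kappa$ in (8) disappears. The signs are recovered whenever $b_0$ exceeds this bound.

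## 3 | EXAMPLES

The following examples justify Remark 2 and are not used in the proofs. In both, take $n=p=q\ge2$, $\beta=(1,0,\dots,0)^T$, $\Sigma=I$, $L=0$, $\mu_2=0$, $C=3$ and $\alpha=1/2$. For $h\ge1$, let
$$
G=h\sqrt n\,I,\qquad \Gamma=I/h .
$$
Then $H=I$ and $r=s=\phi=b_0=1$. We may take $M_1=M_2=1$ and $\kappa=h$.

**Example 1 (the constant $c_0$ cannot be arbitrary).** Let $h=c_0=1$ and $n\to\infty$. Then $\mu_1=\sqrt{2\log n/n}$, and (5) and (7) hold for large $n$.

The first step is soft thresholding. On the event $\mathcal E$ of Appendix A.2, whose probability tends to one, $\hat\Gamma$ is diagonal with entries at least $1-3\lambda_{\max}/2$. This exceeds $0.9$ for large $n$. The columns of $\hat X$ are then orthogonal, so $\hat\beta_j=0$ requires $0.9|Y_j|\le\sqrt{2\log n}$.

However, $Y_2,\dots,Y_n$ are independent $N(0,2)$ variables, so $\max_{j\ge2}|Y_j|/\sqrt{\log n}\to2$ in probability. Since $1.8>\sqrt2$, the probability of sign recovery tends to zero.

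**Example 2 (the scale of $G$ cannot be arbitrary).** Fix any $c_0>0$ and any $n$, and let $h\to\infty$. Conditions (5) and (7) hold for large $h$.

The data $X,Y$ do not depend on $h$, while $\hat X\to X$ and $\mu_1\to0$. Almost surely $X$ is invertible, and the optimality equations for (4) give $\hat\beta\to\beta+X^{-1}\eta$. This limit almost surely has no zero coordinate. The probability of sign recovery again tends to zero.

## 4 | DISCUSSION

The proof is short because it never asks that $\hat\Gamma$ be close to $\Gamma$. It uses only that $\|\hat\Gamma\|_1$ is bounded and that $W(\hat\Gamma-\Gamma)$ has small entries. Both facts hold without any eigenvalue condition. Theorem 2 therefore allows duplicated markers, and it allows dense genetic effects of bounded $L_1$ norm.

Normality enters only through one tail bound, and the network enters only through (C2), the bound on $L\beta$ and the nonnegative definiteness of $L$. The numerical constants have not been optimized and are not intended as practical tuning rules.

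## APPENDIX | PROOFS

### A.1 | An $L_1$ bound

We write $z\in\partial\|x\|_1$ when $\|z\|_\infty\le1$ and $z_kx_k=|x_k|$ for all $k$.

**Lemma 1.** *Let $A$ be nonnegative definite, $\lambda>0$ and $0\le t<1$. Suppose that $A(\hat\theta-\theta)=u-\lambda z$, where $z\in\partial\|\hat\theta\|_1$ and $\|u\|_\infty\le t\lambda$. Then*
$$
\|\hat\theta\|_1\le\frac{1+t}{1-t}\,\|\theta\|_1 .
$$

*Proof.* Taking the inner product with $\hat\theta-\theta$ gives
$$
0\le(\hat\theta-\theta)^T(u-\lambda z)\le-(1-t)\lambda\|\hat\theta\|_1+(1+t)\lambda\|\theta\|_1. \qquad\square
$$

### A.2 | Proof of Theorem 2

Put $u_j=G^T\epsilon^j/n$ for $j\le p$ and $u_{p+1}=G^T\eta/n$. Let $\mathcal E$ be the event that $\|u_j\|_\infty\le\lambda_j/2$ for all $j\le p+1$. Each coordinate of $u_j$ is centered normal with variance at most $\sigma_j^2/n$, so
$$
P(\mathcal E^c)\le2(p+1)q\,(pq)^{-C^2/8}\le4(pq)^{1-C^2/8}.
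$$
The rest of the argument is deterministic and takes place on $\mathcal E$.

**The first step.** The optimality equations for (3) are $G^T(X^j-G\hat\Gamma_j)/n=\lambda_jz_j$ with $z_j\in\partial\|\hat\Gamma_j\|_1$. Equivalently,
$$
W(\hat\Gamma_j-\Gamma_j)=u_j-\lambda_jz_j. \tag{A1}
$$
Lemma 1 with $t=1/2$ gives $\|\hat\Gamma\|_1\le3M_1$. (If $\sigma_j=0$, then $G\hat\Gamma_j=G\Gamma_j$, and we may take $\hat\Gamma_j=\Gamma_j$ without changing $\hat X$.)

Let $D=W(\hat\Gamma-\Gamma)$ and $\hat H=\hat\Gamma^TW\hat\Gamma+2\mu_2L$. By (A1), $|D|_{\max}\le3\lambda_{\max}/2$, and hence
$$
|\hat H-H|_{\max}=|\hat\Gamma^TD+D^T\Gamma|_{\max}\le(3M_1+M_1)|D|_{\max}\le6M_1\lambda_{\max}. \tag{A2}
$$
Let $\xi=\hat X^T(Y-\hat X\beta)/n$. Since $Y-\hat X\beta=\eta+(X-\hat X)\beta$, the same optimality equations give
$$
\xi=\hat\Gamma^T\Big(u_{p+1}+\sum_{j=1}^p\beta_j\lambda_jz_j\Big),\qquad
\|\xi\|_\infty\le3M_1\Big(\frac{\lambda_{p+1}}2+M_2\lambda_{\max}\Big)\le5m. \tag{A3}
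$$

**The second step.** Put $d=\hat\beta-\beta$. The optimality equations for (4) are
$$
\hat Hd=(\xi-2\mu_2L\beta)-\mu_1z,\qquad z\in\partial\|\hat\beta\|_1 .
$$
By (A3) and (9),
$$
\|\xi-2\mu_2L\beta\|_\infty\le5m+2\mu_2C_L\le\nu\le3\mu_1/5 .
$$
Lemma 1 with $t=3/5$ gives $\|\hat\beta\|_1\le4M_2$, so $\|d\|_1\le5M_2$. Then (A2) yields $\|(\hat H-H)d\|_\infty\le30m$. Setting $w=\xi-2\mu_2L\beta-(\hat H-H)d$, we obtain
$$
Hd=w-\mu_1z,\qquad \|w\|_\infty\le\nu. \tag{A4}
$$

**Selection and estimation.** Define $v\in\mathbb R^p$ by
$$
v_{S^c}=d_{S^c}=\hat\beta_{S^c},\qquad v_S=-\big(H_{S^cS}H_{SS}^{-1}\big)^T\hat\beta_{S^c}.
$$
Then $Hv$ vanishes on $S$ and $d-v$ vanishes on $S^c$, so $v^THd=v^THv\ge0$. Also $v_{S^c}^Tz_{S^c}=\|\hat\beta_{S^c}\|_1$, and (C2) gives $\|v_S\|_1\le(1-\alpha)\|\hat\beta_{S^c}\|_1$. Taking the inner product of (A4) with $v$,
$$
0\le(\mu_1+\nu)\|v_S\|_1-(\mu_1-\nu)\|\hat\beta_{S^c}\|_1
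\le\{(2-\alpha)\nu-\alpha\mu_1\}\,\|\hat\beta_{S^c}\|_1 .
$$
The factor in braces is negative, because (9) gives $(2-\alpha)\nu\le\alpha\mu_1(6-3\alpha)/(8-3\alpha)$. Hence $\hat\beta_{S^c}=0$.

The rows of (A4) indexed by $S$ now give $d_S=H_{SS}^{-1}(w_S-\mu_1z_S)$, so $\|d_S\|_\infty\le\phi(\mu_1+\nu)$. $\square$

### A.3 | Proof of Theorem 1

Since $\kappa\le1\le r$ and $c_0\ge280C/\alpha$,
$$
35m=\frac{35C\kappa}{c_0\sqrt r}\,\mu_1\le\frac\alpha8\,\mu_1\le\frac{\alpha}{2(4-\alpha)}\,\mu_1 .
$$
Together with (6), this gives
$$
\mu_1+\nu\;\le\;\frac{8-\alpha}{2(4-\alpha)}\mu_1+2\mu_2C_L\;\le\;\frac{8}{8-3\alpha}\,\mu_1, \tag{A5}
$$
where the last step uses $(8-\alpha)(8-3\alpha)+\alpha(16-3\alpha)=16(4-\alpha)$. Thus (9) holds. By Theorem 2, with the stated probability, $\hat\beta_{S^c}=0$ and $\|\hat\beta_S-\beta_S\|_\infty\le\phi(\mu_1+\nu)$.

Because $2(4-\alpha)/(8-3\alpha)>1$, inequalities (A5) and (7) imply
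$$
\phi(\mu_1+\nu)<b_0,\qquad \phi(\mu_1+\nu)\le\frac{16(4-\alpha)}{(8-3\alpha)^2}\,\phi\mu_1 .
$$
The first inequality gives the correct signs on $S$, and the second is the bound in (8). $\square$

**Remark 4 (unstandardized genotypes).** Suppose only that the columns of $G$ have norm at most $K\sqrt n$, where $C>\sqrt2K$. Choose $t\in(\sqrt2K/C,1)$ and put $a=(1+t)/(1-t)$. Replace $\lambda_j/2$ by $t\lambda_j$ in the definition of $\mathcal E$. Then $P(\mathcal E^c)\le4(pq)^{-c_2}$ with $c_2=t^2C^2/(2K^2)-1>0$, and the first-step bounds become
$$
\|\hat\Gamma\|_1\le aM_1,\qquad |\hat H-H|_{\max}\le2(a+1)M_1\lambda_{\max},\qquad \|\xi\|_\infty\le2am .
$$
The remaining argument is unchanged, with $12a+10$ in place of $35$ and $\kappa\le K$ in place of $\kappa\le1$. Theorem 1 therefore holds with this $c_2$ for $c_0\ge8(12a+10)KC/\alpha$. Taking $K=2$ covers genotypes coded $0,1,2$ for every $C>2\sqrt2$.
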